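# Recovering Heterogeneous Graphical Models without Separation or Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the recovery of $K$ Gaussian graphical models on $p$ variables from unlabeled observations. The graphs have degree at most $d$, and two of them may differ in a single edge, so the observations cannot in general be clustered. For fixed degree, edge strength and condition number, we show that $\exp\{(\log K)^{Cd}\}\log p$ observations suffice to recover every graph, where $C$ is an absolute constant. The estimator needs no initial value and runs in quasi-polynomial time. For fixed $K$ it attains the entrywise rate $\sqrt{\log p/n}$ of the labeled problem. We also prove that $\exp\{(\log K)^{1+d/2-o(1)}\}$ observations are necessary. The cost of missing labels is therefore quasi-polynomial in $K$, with an exponent proportional to the degree. When the graphs are subgraphs of one unknown graph of bounded degree, the exponent is at most an absolute constant. The main tool is a combinatorial fact: any $K$ distinct sparse Gaussian models can be arranged in polylogarithmically many layers, so that a sparse test vector distinguishes each model from all others in the same or later layers.

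# 1 Introduction

A Gaussian graphical model encodes conditional dependence in the support of a precision matrix. When a population consists of several subpopulations, such as the subtypes of a cancer, each has its own graph, and the differences between the graphs are often the object of study. With known labels, the graphs can be estimated separately or jointly (Cai et al., 2011; Danaher et al., 2014), and order $\log p$ observations per group suffice for graphs of bounded degree. In many applications the labels are missing.

Hao, Sun, Liu and Cheng (2018) proposed the SCAN method for this situation. They analyzed the iterates of a penalized ECM algorithm and allowed the number of clusters $K$ to diverge. Their guarantee has three requirements. The posterior cluster probabilities must be close to zero or one, the initial value must be within constant Frobenius distance of the truth, and the sample size must be at least of order $p\log p$. The first requirement is in tension with the motivating examples, since clusters that share most of their edges need not be separated. This leaves a basic question open. If the graphs are merely *different*, can they be recovered from scratch when $p\gg n$, and how many of them can there be?

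We answer this question with an algorithm and a lower bound. On the methodological side, we estimate the graphs without assigning any observation to a cluster. Along a suitable complex direction, the moment generating function of a Gaussian distribution is a chirp whose local frequency at a point $v$ is $\Sigma v$. A windowed Fourier transform therefore isolates a cluster whenever $\Sigma_kv$ is far from the corresponding vectors of the other clusters. Our algorithm finds the isolated clusters, verifies them, subtracts them and repeats. It then refines all the estimates.

On the theoretical side, we show that after $r$ refinement steps the weights, means and covariance matrices satisfy

$$\max_k\big\|\widehat\theta_k^{(r)}-\theta_k\big\|_{\max}\le\underbrace{\sqrt{\frac{A\log (p/\beta)}{n}}}_{\text{statistical error}}+\underbrace{2^{-r}}_{\text{optimization error}},\qquad A\le\exp\{(\log K)^{Cd}\},\tag{1.1}$$

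with probability at least $1-\beta$, provided that $n\ge A\log(p/\beta)$. Let $n^*(K,p)$ be the smallest sample size at which some estimator recovers all the graphs with probability at least $3/4$, uniformly over the model class. For $p\ge\log K$ and any fixed minimal edge strength $\kappa\le1/(6\sqrt d)$, we obtain

$$\exp\big\{(\log K)^{1+d/2-o(1)}\big\}\ \le\ n^*(K,p)\ \le\ \exp\big\{(\log K)^{Cd}\big\}\log p.\tag{1.2}$$

If the union of the graphs has degree at most $d$, the exponent $Cd$ can be replaced by $C$. For large $d$, common structure thus saves a superpolynomial factor in $K$.

One related line of research concerns high-dimensional mixtures with sparse structure. Zhou et al. (2009) and Gao et al. (2016) developed penalized likelihood methods for the present model. Cai et al. (2019) analyzed an EM algorithm for separated clusters with a common covariance matrix, given a good initial value. Anandkumar et al. (2012) treated mixtures of discrete graphical models, assuming an isolated node, sparse separators in the union graph and rank conditions. Sood and Shah (2026) considered two components with shared interactions and structured labels.

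A second line concerns general Gaussian mixtures. The methods of Moitra and Valiant (2010), Belkin and Sinha (2010) and Bakshi et al. (2022) recover parameters without separation, with sample size bounds at least exponential in $K$. Moitra and Valiant showed that this is unavoidable in general. Hardt and Price (2015) obtained logarithmic dependence on $p$ for two components. Chen and Kalavasis (2026) estimate the density of a well-conditioned mixture to constant accuracy with $p^{O(\log^2K)}$ observations and operations, but do not recover its components. The results of Regev and Vijayaraghavan (2017), and the Fourier methods of Qiao et al. (2022) and Kalavasis et al. (2026), concern components that differ in location. To our knowledge, (1.2) is the first bound subexponential in $K$ for recovering overlapping Gaussian graphical models that are only assumed to be distinct.

Several ideas in the proofs come from earlier work. Isolating components in a shallow hierarchy is the principle of partial identification, introduced by Wigderson and Yehudayoff (2016) for discrete population recovery. Our depth bound resembles arguments for sequential Rademacher complexity (Rakhlin et al., 2015), and it uses maximal-volume submatrices (Goreinov and Tyrtyshnikov, 2001). Our statistics are a form of the Gabor transform (Folland, 1989). Reading off one matrix entry at a time next to a fixed set of coordinates follows Hardt and Price (2015). The lower bound uses the pigeonhole method, as in Regev and Vijayaraghavan (2017).

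We write $[p]=\{1,\dots,p\}$. The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the largest absolute entry by $\|\cdot\|_{\max}$. Entries are written $a(j)$ and $\Sigma(i,j)$, and restrictions are written $a_S$ and $\Sigma_{SS}$. A vector in $\mathbb R^S$ is identified with its extension by zero. The standard basis vectors are $\mathbf e_j$, the imaginary unit is $\mathrm i$, and $\top$ denotes transposition without conjugation. The constant $C$ is absolute. Multiplicative constants in $O(\cdot)$ may depend on the fixed model parameters $d,\kappa,M$.

Section 2 describes the model and the algorithm. Section 3 states the upper and lower bounds, and Section 4 discusses their limitations. All proofs are in the appendix.

# 2 Methodology

## 2.1 Heterogeneous Graphical Models

We observe $n$ independent vectors in $\mathbb R^p$, $p\ge2$, from

$$\sum_{k\in\mathcal K}\pi_k\,\mathcal N(\mu_k,\Sigma_k).$$

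Write $\theta_k=(\pi_k,\mu_k,\Sigma_k)$ and $\Omega_k=\Sigma_k^{-1}$. The graph of cluster $k$ is the off-diagonal support of $\Omega_k$, and the *strength* of an edge is $|\Omega_k(i,j)|$. Fix an integer $d\ge1$ and constants $M\ge2$ and $0<\kappa\le1$.

**Condition 2.1** (*Regularity*). For each $k$, we have $\pi_k\ge1/K$ and $\|\mu_k\|_{\max}\le M$, the eigenvalues of $\Omega_k$ lie in $[1/M,M]$, and the graph of cluster $k$ has degree at most $d$.

**Condition 2.2** (*Heterogeneity*). For $k\ne l$, we have $\|\Omega_k-\Omega_l\|_{\max}\ge\kappa$.

Condition 2.2 holds whenever the graphs are distinct and all edges have strength at least $\kappa$. The means may coincide. The number of clusters is at most $K$ and need not be known. The next condition is optional.

**Condition 2.3** (*Common Structure*). The union of the graphs has degree at most $d$.

Each row of $\Omega_k$ has $\ell_1$ norm at most $L:=M\sqrt{d+1}$. Since $\Omega_k-\Omega_l=\Omega_l(\Sigma_l-\Sigma_k)\Omega_k$, Conditions 2.1 and 2.2 imply

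$$\|\Sigma_k-\Sigma_l\|_{\max}\ge\kappa/L^2\quad\text{for }k\neq l.\tag{2.1}$$

Enlarging $K$ weakens Condition 2.1. We therefore assume throughout that $K$ exceeds a constant depending only on $d,\kappa,M$, and numerical inequalities are understood in this sense. For a confidence parameter $\beta\in(0,1/2]$, set

$$\ell=\log K,\quad T=\lceil\ell^{21}\rceil,\quad s=4T+2,\quad Q=\ell^{148d},\quad N=\lceil8Q\ell^3T^3\rceil,$$

$$B=e^{N^{16}},\quad\gamma=B^{-N/5},\quad A=e^{N^{32}},\quad\xi=e^{N^{31}}\sqrt{\log(p/\beta)/n}.$$

Under Condition 2.3 we take $Q=\ell^{23}$ instead. We will often use that $s^2=o(N)$ and $K\le e^N$. The exponents have not been optimized.

## 2.2 Probe Statistics

A *probe* is a triple $q=(S,v,w)$, where $S\subseteq[p]$, $1\le|S|\le s$, and $v,w$ are points of the lattice $N^{-17}\mathbb Z^S$ with norm at most $N^{15}$. Rounding a vector to this lattice moves it by less than $1$. Let $\mathcal Q$ be the set of probes. With $\alpha=e^{\mathrm i\pi/4}$, define

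$$h_q(x)=\exp\Big\{\frac{\mathrm i}2\|x_S\|^2+(\alpha v+\bar\alpha w)^\top x_S-\frac12\|w\|^2\Big\}.$$

Call $\theta=(\pi,\mu,\Sigma)$ *admissible* if $1/K\le\pi\le1$, $\|\mu\|_{\max}\le M$, and $\Sigma$ is symmetric with $\|\Sigma\|_{\max}\le M$. The admissible triples form a convex set that contains every $\theta_k$. For admissible $\theta$, put

$$G=(I-\mathrm i\Sigma_{SS})^{-1},\qquad z=\Sigma_{SS}v-w+\bar\alpha\mu_S,$$

$$F_q(\theta)=\pi\,(\det G)^{1/2}\exp\Big\{\alpha v^\top\mu_S+\frac{\mathrm i}2v^\top\Sigma_{SS}v-\frac12z^\top Gz\Big\}.\tag{2.2}$$

Here $(\det G)^{1/2}$ is the product of the principal square roots of the eigenvalues. Formula (2.2) also specifies a smooth branch of $\log F_q$.

**Lemma 2.4.** If $X$ is drawn from the mixture, then $\mathbb Eh_q(X)=\sum_kF_q(\theta_k)$.

We estimate this expectation by the median of means. Split the sample into $\lceil8\log(2|\mathcal Q|/\beta)\rceil$ equal blocks, discarding any remainder. Let $\widehat F_q$ be the median of the block averages of $h_q$, taken separately for the real and imaginary parts. The algorithm uses the data only through the table $(\widehat F_q)_{q\in\mathcal Q}$.

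The contribution of a cluster to a probe decays rapidly with the frequency mismatch

$$u_q(\theta):=\|\Sigma_{SS}v-w\|.$$

## 2.3 Peeling Algorithm

A *base probe* is a probe $q_0=(S_0,v_0,w_0)$ with $|S_0|\le2T$ and $\|v_0\|\le2N^{14}$. Its neighborhood is

$$\mathcal V(q_0)=\big\{(S,v,w)\in\mathcal Q:\ S\supseteq S_0,\ \|v-v_0\|\le2N^{10},\ \|w_{S_0}-w_0\|\le N^{12}\big\}.$$

Given a table $Y=(Y_q)$, we fit a single Gaussian near $q_0$ as follows. For each $i\le j$ in $[p]$, let $S=S_0\cup\{i,j\}$. Take a grid that is a $\xi$-net, in $\|\cdot\|_{\max}$, of the admissible triples on $S$. Let $\theta^{ij}$ be a grid point minimizing the maximum of $|Y_q-F_q(\theta)|$ over those $q\in\mathcal V(q_0)$ whose coordinate set is $S$. Take the covariance entries $(i,j)$ and $(j,i)$ from $\theta^{ij}$, the $i$-th mean entry from $\theta^{ii}$, and the weight from $\theta^{11}$. The resulting admissible triple is denoted by $\mathrm{Fit}(Y,q_0)$.

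An admissible $\theta$ *passes the test* $(Y,q_0,\tau)$ if

$$u_{q_0}(\theta)\le2\qquad\text{and}\qquad|Y_q-F_q(\theta)|\le\tau\ \text{ for all }q\in\mathcal V(q_0).$$

The test uses larger coordinate sets than the fit. This is what prevents several clusters from imitating one.

Table 1: The Peeling Algorithm

| |
|---|
| **Input**: the table $(\widehat F_q)$ and the constants $K,d,\kappa,M,\beta$. Start with an empty list. |
| **Step 1 (Discovery)**: For $t=1,\dots,T$, form $Y_q=\widehat F_q-\sum_{\widehat\theta\in\text{list}}F_q(\widehat\theta)$ and keep it fixed during the round. For each base probe $q_0$, add $\mathrm{Fit}(Y,q_0)$ to the list if it passes the test $(Y,q_0,\tau_t)$, where $\tau_t=B^{8t}\gamma$, and its covariance differs by more than $\kappa/(2L^2)$ in $\Vert\cdot\Vert_{\max}$ from every covariance in the list. |
| **Step 2 (Ordering)**: For $j=1,\dots,T$, consider the list members that have no level at the start of stage $j$. Give level $j$ to each such $\widehat\theta_k$ for which some base probe $q_k$ has $u_{q_k}(\widehat\theta_k)\le2$ and $u_{q_k}\ge N^{13}/2$ at all the other members considered. Store $q_k$. |
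| **Step 3 (Refinement)**: Let $\widehat\theta_k^{(0)}$ be the list members. For $r=1,2,\dots$ and each $k$, set $\widehat\theta_k^{(r)}=\mathrm{Fit}\big(\widehat F-\sum_{l\ne k}F(\widehat\theta_l^{(r-1)}),\,q_k\big)$. |

# 3 Statistical Guarantee

Conditions 2.1 and 2.2 are assumed throughout Sections 3.1–3.3.

## 3.1 Population-Based Analysis

The first two lemmas describe a single cluster.

**Lemma 3.1** (*Localization*). For every probe $q$ and admissible $\theta$,

$$|F_q(\theta)|+\|\nabla_\theta F_q(\theta)\|_1\le B\exp\{-u_q(\theta)^2/N\}.\tag{3.1}$$

If $u_q(\theta)\le2$, then $|F_q(\theta)|\ge B^{-1/3}$.

In particular, $F_q$ is $B$-Lipschitz for $\|\cdot\|_{\max}$. We say that $q$ *misses* $\theta$ if $u_q(\theta)\ge N^9/2$. In that case the right side of (3.1) is at most $B^{1-N/4}\le\gamma/K$.

**Lemma 3.2** (*Local Inversion*). Let $k\in\mathcal K$, let $\theta'$ be admissible, let $1\le|S|\le s$, and let $v$ be a lattice vector on $S$ with $\|v\|\le3N^{14}$. Suppose that $|F_q(\theta')-F_q(\theta_k)|\le\varepsilon$ for every probe $q=(S,v,w)$ with $u_q(\theta_k)\le2$. Then the restrictions of $\theta'$ and $\theta_k$ to $S$, including their weights, differ by at most $B\varepsilon$ in every entry.

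It remains to find probes that see one cluster and miss the others. A random direction on a large set of coordinates would distinguish all the clusters, but the cost of estimating a probe is exponential in $\|v\|^2$. We need both the number of coordinates and the reciprocal of the frequency gap to be polylogarithmic in $K$.

**Definition 3.3** (*Exposed Clusters*). Fix arbitrary vectors $c_k\in\mathbb R^p$, $k\in\mathcal K$, called offsets. A cluster $x\in\mathcal A\subseteq\mathcal K$ is *exposed in* $\mathcal A$ if there are a set $S$ with $1\le|S|\le2T$ and a vector $v\in\mathbb R^S$ with $\|v\|\le1$ such that

$$\big\|\big(c_y-c_x+(\Sigma_y-\Sigma_x)v\big)_S\big\|\ge1/N\quad\text{for all }y\in\mathcal A\setminus\{x\}.$$

Let $\mathcal A_1=\mathcal K$. The clusters exposed in $\mathcal A_t$ form *layer* $t$, and $\mathcal A_{t+1}$ consists of the other members of $\mathcal A_t$.

A cluster exposed in $\mathcal A$ is exposed in every subset of $\mathcal A$ that contains it. The next lemma is the central step of the analysis.

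**Lemma 3.4** (*Peeling*). For every choice of offsets, $\mathcal A_{T+1}=\emptyset$.

Zero offsets suffice to find the clusters. General offsets are needed to rule out false discoveries.

## 3.2 Sample-Based Analysis

**Lemma 3.5** (*Concentration*). If $n\ge A\log(p/\beta)$, then $\xi\le\gamma$, and with probability at least $1-\beta$,

$$\max_{q\in\mathcal Q}\Big|\widehat F_q-\sum_kF_q(\theta_k)\Big|\le\xi.\tag{3.2}$$

The rest of the analysis is deterministic, so the same observations can be reused in every step.

**Lemma 3.6** (*Fitting*). Let $q_0$ be a base probe with $u_{q_0}(\theta_k)\le3$. If $\varepsilon\ge\xi$ and $|Y_q-F_q(\theta_k)|\le\varepsilon$ on $\mathcal V(q_0)$, then $\|\mathrm{Fit}(Y,q_0)-\theta_k\|_{\max}\le B^3\varepsilon$.

**Lemma 3.7** (*Verification*). Let $\mathcal A\subseteq\mathcal K$ and $\gamma\le\tau\le1/B$. Suppose that $|Y_q-\sum_{k\in\mathcal A}F_q(\theta_k)|\le\tau$ for all $q\in\mathcal Q$. If an admissible $\widehat\theta$ passes the test $(Y,q_0,\tau)$ for some base probe $q_0$, then $\|\widehat\theta-\theta_y\|_{\max}\le3B\tau$ for some $y\in\mathcal A$.

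## 3.3 Statistical Error versus Optimization Error

**Theorem 3.8.** Suppose that Conditions 2.1 and 2.2 hold and that $n\ge A\log(p/\beta)$. With probability at least $1-\beta$, the algorithm in Table 1 returns exactly $|\mathcal K|$ triples. After relabeling, they satisfy, for every $r\ge0$,

$$\max_{k\in\mathcal K}\big\|\widehat\theta_k^{(r)}-\theta_k\big\|_{\max}\le\sqrt{\frac{A\log(p/\beta)}n}+2^{-r}.$$

Here $A\le\exp\{(\log K)^{Cd}\}$. If Condition 2.3 also holds, then $A\le\exp\{(\log K)^C\}$. With $r=\lceil\log_2n\rceil$, the algorithm uses at most $(np)^{(\log K)^C}$ arithmetic operations and evaluations of elementary functions.

To estimate the precision matrices, we use the constraint of the CLIME estimator (Cai et al., 2011). Let $\widehat\Sigma_k$ be the output at $r=\lceil\log_2n\rceil$, and let $\epsilon_n=2\sqrt{A\log(p/\beta)/n}$. For each $j$, take as column $j$ any solution $\omega$ of the linear feasibility problem

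$$\|\widehat\Sigma_k\omega-\mathbf e_j\|_{\max}\le L\epsilon_n,\qquad\|\omega\|_1\le L.$$

Set to zero the entries of absolute value at most $2L^2\epsilon_n$, and average the matrix with its transpose. Call the result $\widehat\Omega_k$.

**Corollary 3.9.** On the event in Theorem 3.8, the support of $\widehat\Omega_k$ is contained in that of $\Omega_k$ for every $k$, and

$$\|\widehat\Omega_k-\Omega_k\|_{\max}\le4L^2\epsilon_n,\qquad\|\widehat\Omega_k-\Omega_k\|_F\le4L^2\epsilon_n\sqrt{(d+1)p}.$$

If all edges have strength at least $\kappa$ and $n>64L^4\kappa^{-2}A\log(p/\beta)$, then every graph is recovered exactly.

**Remark 3.10.** For fixed $K$, the Frobenius bound has order $\sqrt{p\log p/n}$. This is the rate that Hao et al. (2018) obtain for bounded-degree graphs under their separation and initialization conditions. Exact recovery of the graphs here needs only $O(\log p)$ observations. That order is necessary even for a single graph (Wang et al., 2010).

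## 3.4 Lower Bound

**Theorem 3.11.** Fix $d\ge1$ and $\kappa\le1/(6\sqrt d)$, and let $p\ge\log K$. For all large $K$, there are two mixtures $P,P'$ satisfying Conditions 2.1 and 2.2 with the following properties. Each has $K$ equally weighted clusters with mean zero and distinct graphs, and all edges have strength $\kappa$. At least $K/4$ graphs of each mixture do not occur in the other. Finally,

$$\mathrm{TV}(P,P')\le\exp\big\{-(\log K)^{1+d/2-o(1)}\big\}.$$

For $d=1$ and any prescribed $h=o(\log K)$, one can also require that any two distinct graphs involved differ in at least $h$ edges. The bound then becomes $\mathrm{TV}(P,P')\le K^{-\omega(1)}$.

An estimator that recovers the graphs with probability $3/4$ under both mixtures requires $n\,\mathrm{TV}(P,P')\ge1/2$. Together with Corollary 3.9, this proves (1.2).

**Remark 3.12.** Without an additional assumption, such as the separability condition of Hao et al. (2018), the number of clusters cannot grow polynomially with $n$. This is already true when every graph is a matching. The theorem also shows that a density estimate of accuracy $K^{-O(1)}$ does not determine the graphs.

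# 4 Discussion

Distinct sparse Gaussian graphical models can be recovered without labels, separation or initialization, from a sample whose size is logarithmic in the dimension. The dependence on $K$ is $\exp\{(\log K)^{\Theta(d)}\}$.

The result concerns rates, and the constants in our algorithm are far too large for practical use. The bounds in (1.2) differ by a constant factor in the exponent of $\log K$, and the lower bound is not multiplied by $\log p$. Clusters that differ only in their means are excluded by Condition 2.2. We do not know whether Condition 2.3 permits a sample size polynomial in $K$, or whether the power of $p$ in the running time can be made independent of $K$.

# APPENDIX

Appendix A deduces the upper bounds from the lemmas. Appendix B proves the lower bound, and Appendix C proves the lemmas.

# A Proof of Theorem 3.8

We work on the event (3.2). Layers refer to zero offsets. Three elementary facts will be used.

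First, if $q\in\mathcal V(q_0)$, then restricting to the rows in $S_0$ gives

$$u_q(\theta_k)\ge u_{q_0}(\theta_k)-2MN^{10}-N^{12}\ge u_{q_0}(\theta_k)-2N^{12}.\tag{A.1}$$

Second, changing a triple by at most $1/B$ in $\|\cdot\|_{\max}$ changes $u_q$ by at most $sN^{15}/B\le1$.

Third, suppose that $(S_0,v)$ exposes $x$ in $\mathcal A$. Let $v_0$ be the rounding of $N^{14}v$, and let $w_0$ be the rounding of $(\Sigma_xv_0)_{S_0}$. Since $\|\Sigma_y-\Sigma_x\|\le M$, the base probe $q_0=(S_0,v_0,w_0)$ satisfies

$$u_{q_0}(\theta_x)\le1,\qquad u_{q_0}(\theta_y)\ge N^{13}-M-1\quad\text{for }y\in\mathcal A\setminus\{x\}.\tag{A.2}$$

**Step I: Discovery.** Put $\tau_0=\gamma$, and note that $\tau_T\le B^{-N/6}$. We prove by induction that before round $t$ there is a set $\mathcal A\subseteq\mathcal A_t$ with the following property: the list consists of exactly one estimate of each cluster outside $\mathcal A$, and each estimate has error at most $3B\tau_{t-1}$.

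This is trivial for $t=1$. Suppose it holds for $t$. By Lemma 3.1, for every probe $q$,

$$\Big|Y_q-\sum_{k\in\mathcal A}F_q(\theta_k)\Big|\le\xi+3KB^2\tau_{t-1}\le\tfrac12B^3\tau_{t-1}.$$

By Lemma 3.7, every candidate that passes the test is within $3B\tau_t$ of a cluster in $\mathcal A$. By (2.1), exactly one candidate is added for each cluster that has a passing candidate.

Let $x\in\mathcal A$ belong to layer $t$, and take $q_0$ from (A.2). By (A.1), every $q\in\mathcal V(q_0)$ misses the other members of $\mathcal A$. Hence $|Y_q-F_q(\theta_x)|\le B^3\tau_{t-1}$ on $\mathcal V(q_0)$. By Lemma 3.6, the candidate $\widehat\theta=\mathrm{Fit}(Y,q_0)$ has error at most $B^6\tau_{t-1}\le1/B$. It follows that $u_{q_0}(\widehat\theta)\le2$ and

$$|Y_q-F_q(\widehat\theta)|\le(B^3+B^7)\tau_{t-1}\le\tau_t\quad\text{on }\mathcal V(q_0).$$

So this candidate passes, which completes the induction. By Lemma 3.4, after round $T$ the list has exactly one estimate of every cluster, with error at most $3B\tau_T\le1/B$.

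**Step II: Ordering.** Suppose that the clusters without a level at the start of stage $j$ lie in $\mathcal A_j$. By (A.2) and the second fact, those in layer $j$ receive a level at this stage. By induction and Lemma 3.4, every cluster $k$ receives a level $j(k)\le T$. The stored probe satisfies $u_{q_k}(\theta_k)\le3$, and $u_{q_k}(\theta_l)\ge N^{13}/2-1$ whenever $l\ne k$ and $j(l)\ge j(k)$.

**Step III: Refinement.** Define the weighted error

$$E_r=\max_kB^{-6j(k)}\big\|\widehat\theta_k^{(r)}-\theta_k\big\|_{\max}.$$

Suppose that all unweighted errors at step $r-1$ are at most $1/B$. Fix $k$ and $q\in\mathcal V(q_k)$. If $l\ne k$ and $j(l)\ge j(k)$, then by (A.1) the probe $q$ misses the whole segment from $\theta_l$ to $\widehat\theta_l^{(r-1)}$. For the other clusters we use the Lipschitz bound. On $\mathcal V(q_k)$, the table used to update cluster $k$ therefore differs from $F_q(\theta_k)$ by at most

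$$\xi+KB\cdot B^{6(j(k)-1)}E_{r-1}+\gamma B^{6T}E_{r-1}.$$

Lemma 3.6 now gives

$$E_r\le\xi+\big(KB^{-2}+\gamma B^{6T}\big)E_{r-1}\le\xi+\tfrac12E_{r-1}.$$

Iterating, the unweighted errors at step $r$ are at most $B^{6T}(2\xi+2^{-r}\cdot3B\tau_T)$. This is at most $1/B$, so the induction continues. It is also at most $2B^{6T}\xi+2^{-r}$. The stated bound follows because $2B^{6T}e^{N^{31}}\le\sqrt A$.

The bounds on $A$ follow from $N\le Q\ell^{67}$. Finally, there are at most $p^s(3N^{32})^{2s}\le(np)^{2s}$ probes, and each grid has at most $n^{(s+1)^2}$ points. The total cost is thus at most $(np)^{Cs^2}$. ∎

## A.1 Proof of Corollary 3.9

We have $\|\widehat\Sigma_k-\Sigma_k\|_{\max}\le\epsilon_n$, so the true column $\Omega_k\mathbf e_j$ is feasible. Every feasible $\omega$ satisfies

$$\|\omega-\Omega_k\mathbf e_j\|_{\max}\le L\|\Sigma_k\omega-\mathbf e_j\|_{\max}\le2L^2\epsilon_n.$$

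Thresholding removes all entries outside the true support and leaves an error of at most $4L^2\epsilon_n$. Symmetrization preserves both properties. The support has at most $(d+1)p$ entries, which gives the Frobenius bound. Under the last assumption $4L^2\epsilon_n<\kappa$, so no edge is lost. ∎

# B Proof of Theorem 3.11

**Step I: Any large family of Gaussians contains two close mixtures.** Suppose we are given $2K$ covariance matrices on $\mathbb R^m$ with $\|\Sigma-I\|\le1/2$. Put

$$b=\lfloor K^{1/(m+1)}/18\rfloor,\qquad t=mb,$$

and assume that $b\ge1$. Arrange the matrices in $K$ pairs. A binary word of length $K$ selects one matrix from each pair, and so defines an equally weighted mixture of centered Gaussians. The Gilbert–Varshamov bound gives at least $e^{K/8}$ words at pairwise distance at least $K/4$. We claim that two of the corresponding mixtures satisfy

$$\mathrm{TV}(P,P')\le2\cdot2^{-t/4}.\tag{B.1}$$

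We work in $L^2(\mathcal N(0,I_m))$. Let $\rho_\Sigma$ be the density of $\mathcal N(0,\Sigma)$ relative to $\mathcal N(0,I_m)$, and let $\Pi_j$ be the projection onto the Hermite polynomials of degree $j$. In one dimension,

$$\rho_{1+\lambda}=\sum_{j\ge0}\frac{\lambda^j\,\mathrm{He}_{2j}}{2^jj!},\qquad\|\Pi_{2j}\rho_{1+\lambda}\|^2=\binom{2j}j\Big(\frac{\lambda^2}4\Big)^j.$$

Taking products over the eigenvalues $\lambda_i$ of $\Sigma-I$ gives

$$\sum_j2^j\|\Pi_{2j}\rho_\Sigma\|^2=\prod_{i=1}^m(1-2\lambda_i^2)^{-1/2}\le2^{m/2}.$$

Thus $\|\rho_\Sigma\|\le2^{m/4}$, and the part of degree above $2t$ has norm at most $\eta:=2^{m/4-t/2}$. Both bounds extend to mixtures by convexity.

The polynomials of degree at most $2t$ form a space of dimension $D=\binom{2t+m}m\le(9b)^m$. Its ball of radius $2^{m/4}$ is covered by at most $(3\cdot2^{t/2})^D\le e^{2tD}$ balls of radius $\eta$. We have $16tD<(18b)^{m+1}\le K$, so the projections of two mixtures lie in the same ball. Their relative densities are within $4\eta$ in $L^2$. Hence $\mathrm{TV}(P,P')\le2\eta$, and (B.1) follows from $m\le t$.

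**Step II: Many graphs on few vertices.** Let $m=2da$. Divide each side of a balanced bipartition of $[m]$ into $d$ groups of size $a$. Put an arbitrary perfect matching between each left group and each right group. This gives $(a!)^{d^2}$ distinct $d$-regular bipartite graphs.

Marcus et al. (2015) proved that every $d$-regular bipartite graph with $d\ge2$ has a $\pm1$ edge signing whose signed adjacency matrix $W$ satisfies $\|W\|\le2\sqrt{d-1}$. For $d=1$ we have $\|W\|=1$. Set $\Omega=I+\kappa W$. Then $\|\Omega-I\|\le1/3$, and so $\|\Omega^{-1}-I\|\le1/2$.

Choose the smallest $a$ with $(a!)^{d^2}\ge2K$. Then $\log K=(1+o(1))d^2a\log a$. Consequently $m=o(\log K)$, $a=(\log K)^{1-o(1)}$, and $K^{1/(m+1)}=a^{d/2+o(1)}$. Therefore

$$t=(\log K)^{1+d/2-o(1)}.$$

Apply (B.1) to $2K$ of these models, and append $p-m$ independent standard normal coordinates. This proves the first assertion.

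For the second assertion, let $d=1$. At most $\binom a{\lfloor a/2\rfloor}\lfloor a/2\rfloor!$ permutations differ from a given one in fewer than $a/2$ positions. A greedy choice thus gives $\lceil a/2\rceil!$ matchings that pairwise differ in at least $a$ edges. Choose the smallest $a\ge h$ with $\lceil a/2\rceil!\ge2K$. Then $m=2a=o(\log K)$, so $y:=\log K/(m+1)\to\infty$. The ratio $t/\log K$ is at least a constant multiple of $e^y/y$ and tends to infinity. Now apply (B.1). ∎

# C Proof of Key Lemmas

## C.1 Proof of Lemma 3.4

Put $\delta=\ell^{-3}$. For $b\in\mathbb R^p$, write $m_b(k)=2Tc_k+\Sigma_kb$. We first show that a cluster that is not exposed has a competitor that agrees with it on the current measurement and differs from it in a new row. We then show that one cannot pass to such a competitor $T$ times.

**Lemma C.1.** Suppose that $x\in\mathcal A$ is not exposed in $\mathcal A$. Let $1\le|S|\le2T$, and let $b\in\mathbb R^S$ satisfy $\|b\|\le T$. Then there are $y\in\mathcal A$, $j\notin S$ and $i\in[p]$ such that

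$$\|(m_b(y)-m_b(x))_S\|\le1/T\qquad\text{and}\qquad|(\Sigma_y-\Sigma_x)(j,i)|\ge\delta.\tag{C.1}$$

**Proof of Lemma C.1:** Let $\mathcal C$ be the set of $y\in\mathcal A\setminus\{x\}$ that satisfy the first inequality in (C.1). Suppose the conclusion fails. By symmetry, for every $y\in\mathcal C$, all entries of $\Sigma_y-\Sigma_x$ outside $S\times S$ are smaller than $\delta$ in absolute value. We show that $x$ is then exposed.

Let $\Delta_y=(\Sigma_y-\Sigma_x)_{SS}$, and let $r(y)$ be the number of its eigenvalues of absolute value greater than $\delta$.

*Counting.* We claim that $r(y)\ge1$ on $\mathcal C$ and that

$$\#\{y\in\mathcal C:r(y)=r\}\le Q^r.\tag{C.2}$$

For $r\ge\ell$ this follows from $|\mathcal C|\le e^\ell$. So let $y\in\mathcal C$ have $r(y)=r<\ell$.

Keeping the large eigenvalues of $\Delta_y$ gives a matrix $R_y$ of rank $r$, supported on $S\times S$, with $\|\Sigma_y-\Sigma_x-R_y\|_{\max}\le\delta$. With $\delta'=L^2\delta$, it follows that

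$$\|\Omega_x-\Omega_y-\Omega_yR_y\Omega_x\|_{\max}\le\delta'.\tag{C.3}$$

Let $U$ consist of $S$ and its neighbors in the graph of $x$, so that $|U|\le\ell^{22}$. The columns of $R_y\Omega_x$ outside $U$ vanish. By (C.3) and symmetry, $\Omega_y$ agrees with $\Omega_x$ to within $\delta'$ outside $U\times U$.

Put $H=(\Omega_yR_y\Omega_x)_{UU}$. Since $\delta'<\kappa$, Condition 2.2 shows that $H\ne0$. Thus $1\le\operatorname{rank}H\le r$. Among the square submatrices of $H$ of order $\operatorname{rank}H$, choose $H_{IJ}$ with the largest absolute determinant. By Cramer's rule,

$$H=VH_{IU}=H_{UJ}W,\qquad\|V\|_{\max}\le1,\quad\|W\|_{\max}\le1,\tag{C.4}$$

where $V=H_{UJ}H_{IJ}^{-1}$ and $W=H_{IJ}^{-1}H_{IU}$.

Assign to $y$ the code consisting of $I$, $J$, and the entries of $\Omega_y$ on $(I\cup J)\times U$, rounded to the nearest multiple of $\delta$. Each row is described by its index and $d+1$ pairs of a position and a value. There are at most $\ell^{22}$ positions and $\ell^4$ values. Repeating rows when the rank is below $r$, we see that the number of codes is at most

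$$\big(\ell^{22+26(d+1)}\big)^{2r}\le\ell^{148dr}.$$

Suppose that $y$ and $y'$ have the same code, and let $H',W'$ be the matrices for $y'$. By (C.3), the entries of $\Gamma=H-H'$ on $I\times U$ and on $U\times J$ are at most $3\delta'$ in absolute value. Expanding with (C.4) verifies the identity

$$\Gamma=V\Gamma_{IU}+\Gamma_{UJ}W'-V\Gamma_{IJ}W'.$$

Hence $\|\Omega_y-\Omega_{y'}\|_{\max}\le3(2r+r^2)\delta'+2\delta'=O(1/\ell)<\kappa$, and so $y=y'$. This proves (C.2).

Under Condition 2.3 we use a shorter code. Let $I^+$ consist of $I$ and its neighbors in the union graph. For $j\notin I^+$, the entries $(\Omega_x-\Omega_y)(i,j)$ with $i\in I$ vanish. By (C.3) and (C.4), every entry of $\Omega_x-\Omega_y$ in a column outside $I^+$ is then at most $(r+1)\delta'<\kappa/2$ in absolute value. In the columns in $I^+$, the union graph leaves at most $(d+1)^2r$ positions where $\Omega_y$ can be nonzero. Record $I$ and these entries, rounded to multiples of $\kappa/2$. By Condition 2.2, this code determines $y$. There are at most $O(\ell^{22})^r\le\ell^{23r}$ codes, so (C.2) holds with $Q=\ell^{23}$.

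*Random perturbation.* Let $g\sim\mathcal N(0,I_S)$, $b'=b+g/T^2$ and $\eta=\delta/(4QT^2)$. For $y\in\mathcal C$, the vector $(m_{b'}(y)-m_{b'}(x))_S$ has $r(y)$ independent Gaussian coordinates with standard deviation at least $\delta/T^2$, in an eigenbasis of $\Delta_y$. Its norm is at most $\eta$ with probability at most $(4Q)^{-r(y)}$. By (C.2), these probabilities sum to at most $1/3$.

Markov's inequality gives $\mathbb P(\|g\|^2>4T)\le1/2$. We may therefore fix $g$ such that $\|g\|\le2\sqrt T$ and all these norms exceed $\eta$. For $y\in\mathcal A\setminus(\mathcal C\cup\{x\})$, we have

$$\|(m_{b'}(y)-m_{b'}(x))_S\|\ge T^{-1}-2MT^{-3/2}\ge\eta.$$

Since $\|b'\|\le2T$ and $\eta\ge2T/N$, the pair $(S,b'/(2T))$ exposes $x$ in $\mathcal A$. This is a contradiction. ∎

We now prove Lemma 3.4. Suppose that there is $x_0\in\mathcal A_{T+1}$.

**Step I: A random sequence of clusters.** Start with $S_0=\{1\}$ and $a_0=b_0=0$, and write $m_t=m_{b_t}$. For $t=1,\dots,T$ we construct $x_t\in\mathcal A_{T+1-t}$ as follows.

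The cluster $x_{t-1}$ lies in $\mathcal A_{T+2-t}$, so it is not exposed in $\mathcal A_{T+1-t}$. Apply Lemma C.1 with $S_{t-1}$ and $b_{t-1}$. Choose $y$ by any fixed rule, and then take the lexicographically first valid pair $(j_t,i_t)$. Name the two clusters $x_{t-1},y$ as $y^+,y^-$, in such a way that

$$\Sigma_{y^+}(j_t,i_t)-\Sigma_{y^-}(j_t,i_t)\ge\delta.$$

Draw a uniform sign $\sigma_t$ and then an independent uniform sign $\varepsilon_t$. Set

$$x_t=y^{\sigma_t},\quad a_t=a_{t-1}+\sigma_t\varepsilon_t\mathbf e_{j_t},\quad b_t=b_{t-1}+\varepsilon_t\mathbf e_{i_t},\quad S_t=S_{t-1}\cup\{i_t,j_t\}.$$

The hypotheses of Lemma C.1 hold at every step, because $|S_{t-1}|<2T$ and $\|b_{t-1}\|\le T$. The indices $j_t$ are distinct. Moreover, $j_t$ is among the first $2T$ rows in which the two covariance matrices differ by at least $\delta$, and $i_t$ is determined by that row and that pair. All the indices $i_t,j_t$ therefore lie in a deterministic set $\mathcal I$ with $|\mathcal I|\le2TK^2$.

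Let $J_t=\{j_1,\dots,j_t\}$. Define the vector $D_t$, supported on $J_t$, by

$$D_t(j_r)=m_t(x_t)(j_r)-m_{r-1}(x_r)(j_r),\qquad r\le t.$$

We will obtain incompatible bounds on $\mathbb E\langle a_T,D_T\rangle$.

**Step II: Lower bound.** With $D_0=0$, we have

$$D_t-D_{t-1}=\varepsilon_t(\Sigma_{x_t}\mathbf e_{i_t})_{J_t}+\big(m_{t-1}(x_t)-m_{t-1}(x_{t-1})\big)_{J_{t-1}}.$$

By (C.1), the second term has norm at most $1/T$. Thus $\|D_T-\widetilde D_T\|\le1$, where $\widetilde D_t=\sum_{r\le t}\varepsilon_r(\Sigma_{x_r}\mathbf e_{i_r})_{J_r}$. Both $a_t$ and $\widetilde D_t$ are martingales. Orthogonality of increments gives $\mathbb E\|\widetilde D_T\|^2\le M^2T$ and

$$\mathbb E\langle a_T,\widetilde D_T\rangle=\sum_t\mathbb E\big[\sigma_t\Sigma_{x_t}(j_t,i_t)\big]\ge\delta T/2.$$

Since $\|a_T\|=\sqrt T$, we conclude that

$$\mathbb E\langle a_T,D_T\rangle\ge\delta T/2-\sqrt T,\qquad\mathbb E\|D_T\|^2=O(T).\tag{C.5}$$

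We also have the deterministic bound $|\langle a_T,D_T\rangle|\le\sqrt T(MT+1)$.

**Step III: Upper bound.** For a fixed $k\in\mathcal K$, put

$$g_t(k)=m_{t-1}(k)(j_t)-m_{t-1}(x_t)(j_t),\qquad f_t(k)=\big(\Sigma_k(b_T-b_{t-1})\big)(j_t),$$

$$Z(k)=\sum_{t=1}^T\Big\{\sigma_t\Sigma_k(j_t,i_t)+\varepsilon_t\big[\sigma_tg_t(k)+(\Sigma_ka_{t-1})(i_t)\big]\Big\}.$$

Then $D_T(j_t)=g_t(x_T)+f_t(x_T)$. Expanding $f_t$ and exchanging the order of summation shows that

$$\langle a_T,D_T\rangle=Z(x_T).\tag{C.6}$$

For fixed $k$, the coefficient of each sign in $Z(k)$ is determined by the earlier signs, in the order $\sigma_1,\varepsilon_1,\sigma_2,\varepsilon_2,\dots$.

Consider any such sum of signs, with partial sums $Z_t$, and let $V_t$ be the corresponding sums of squared coefficients. For $\lambda>0$, the processes $\exp(\pm\lambda Z_t-\lambda^2V_t/2)$ are supermartingales. By the maximal inequality, with probability at least $1-2K^{-4}$,

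$$|Z_t|\le\lambda V_t/2+4\ell/\lambda\quad\text{for all }t.\tag{C.7}$$

We apply (C.7), for every $k$, to three kinds of sums.

(a) Apply it to $(\Sigma_ka_t)(i)$, $i\in\mathcal I$, with $\lambda=1$. The $j_t$ are distinct, so the squared coefficients sum to at most $M^2$. Hence $|(\Sigma_ka_t)(i)|\le5\ell$.

(b) Apply it to $(\Sigma_kb_t)(j)$, $j\in\mathcal I$, with $\lambda=T^{-1/4}$. The squared coefficients sum to $\nu_j=\sum_t\Sigma_k(j,i_t)^2$, and $\sum_j\nu_j\le M^2T$. Hence $|f_t(k)|\le T^{-1/4}\nu_{j_t}+8\ell T^{1/4}$. As the $j_t$ are distinct,

$$\sum_tf_t(k)^2\le2M^4T^{3/2}+128\ell^2T^{3/2}.$$

(c) Apply it to $Z(k)$, with $\lambda=T^{-3/4}$.

All these inequalities hold outside an event of probability $O(T/K)$. When they hold, they hold in particular for $k=x_T$. By (a), (b) and the relation $g_t(x_T)=D_T(j_t)-f_t(x_T)$, the squared coefficients of $Z(x_T)$ sum to at most

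$$M^2T+2\sum_tg_t(x_T)^2+50\ell^2T\le4\|D_T\|^2+O(\ell^2T^{3/2}).$$

By (c) and (C.6),

$$\langle a_T,D_T\rangle\le2T^{-3/4}\|D_T\|^2+O(\ell^2T^{3/4}).$$

The exceptional event contributes $O(T^{5/2}/K)=o(1)$ to the expectation. Taking expectations and using (C.5), we obtain $\delta T=O(\ell^2T^{3/4})$, that is, $T=O(\ell^{20})$. This contradicts $T\ge\ell^{21}$ for large $K$. ∎

## C.2 Proof of Lemma 2.4

It suffices to treat one Gaussian. Rotate $\mathbb R^S$ so that $\Sigma_{SS}$ is diagonal. The expectation then factors, and we may assume that $|S|=1$. For $X\sim\mathcal N(0,\Sigma)$ and $\zeta\in\mathbb C$,

$$\mathbb Ee^{\mathrm iX^2/2+\zeta X}=(1-\mathrm i\Sigma)^{-1/2}\exp\Big\{\frac{\Sigma\zeta^2}{2(1-\mathrm i\Sigma)}\Big\}.$$

For $\zeta=\alpha v+\bar\alpha w$ we have $\zeta^2=\mathrm iv^2+2vw-\mathrm iw^2$, and therefore

$$\frac{\Sigma\zeta^2}{1-\mathrm i\Sigma}-w^2=\mathrm i\Sigma v^2-\frac{(\Sigma v-w)^2}{1-\mathrm i\Sigma}.$$

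This gives (2.2) for $\mu=0$. The calculation is valid for complex $w$ if $\|w\|^2$ is read as $w^2$. The general case follows from the identity $h_{(S,v,w)}(x+\mu)=e^{\alpha v\mu}h_{(S,v,w-\bar\alpha\mu)}(x)$. ∎

## C.3 Proof of Lemma 3.1

We drop the subscript $S$ and put $u=\Sigma v-w$. We have $\|\Sigma\|\le sM$, $\|\mu\|\le M\sqrt s$, $\|u\|\le2sMN^{15}$ and $\|G\|\le1$. The real part of $G$ is $(I+\Sigma^2)^{-1}$. Hence (2.2) gives

$$\log|F_q(\theta)|=-\tfrac12u^\top(I+\Sigma^2)^{-1}u+O(s^2N^{15}).$$

Since $s^2=o(N)$, the remainder is at most $N^{16}/4$ in absolute value, and the eigenvalues of $(I+\Sigma^2)^{-1}$ lie in $[2/N,1]$. Therefore

$$B^{-1/4}e^{-\|u\|^2/2}\le|F_q(\theta)|\le B^{1/4}e^{-\|u\|^2/N}.$$

The function $\log F_q$ depends on at most $(s+1)^2$ entries of $\theta$. Its derivative in $\pi$ is at most $K$. Its other partial derivatives are at most $N^C$ in absolute value, because $\mathrm dG=\mathrm iG(\mathrm d\Sigma)G$. Thus $\|\nabla_\theta\log F_q\|_1\le B^{1/4}$, and both assertions follow. ∎

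## C.4 Proof of Lemma 3.2

We restrict all parameters to $S$, write $\theta=\theta_k$, and mark the quantities of $\theta'$ by primes. Put $\varepsilon_1=B^{1/3}\varepsilon$. If $\varepsilon_1>1/4$, then $B\varepsilon\ge2M$ and there is nothing to prove. Assume that $\varepsilon_1\le1/4$.

The function

$$f(w)=\log F_{(S,v,w)}(\theta')-\log F_{(S,v,w)}(\theta)$$

is a quadratic polynomial in $w$, with gradient $G'z'-Gz$ and Hessian $G-G'$. Let $h=N^{-17}$, and let $w^*$ be the rounding of $\Sigma v$. The points $w^*$, $w^*+h\mathbf e_i$ and $w^*+h\mathbf e_i+h\mathbf e_j$ all define probes with $u_q(\theta)\le2$.

At each of these points, Lemma 3.1 gives $|e^f-1|\le\varepsilon_1$. Hence $f$ is within $2\varepsilon_1$ of a multiple of $2\pi\mathrm i$. Since $\|\nabla f\|\le N^{16}$ near $w^*$, the values of $f$ differ from $f(w^*)$ by at most $2/N$. The multiple is therefore the same at all the points. Finite differences give

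$$|\operatorname{Re}f(w^*)|\le2\varepsilon_1,\qquad\|G-G'\|_{\max}\le8\varepsilon_1/h^2,\qquad\|\nabla f(w^*)\|_{\max}\le8\varepsilon_1/h.$$

At $w=w^*$ we have the identities

$$\Sigma-\Sigma'=-\mathrm iG^{-1}(G-G')G'^{-1},\qquad z'-z=G'^{-1}\big(\nabla f+(G-G')z\big),$$

$$\bar\alpha(\mu'-\mu)=z'-z-(\Sigma'-\Sigma)v.$$

In turn, they show that $\|\Sigma-\Sigma'\|$, $\|z-z'\|$ and $\|\mu-\mu'\|$ are at most $N^C\varepsilon_1$. The derivative bounds in Section C.3 and the bound on $\operatorname{Re}f(w^*)$ then give $|\pi-\pi'|\le|\log\pi-\log\pi'|\le N^C\varepsilon_1$, with a larger $C$. Finally, $N^C\varepsilon_1\le B\varepsilon$. ∎

## C.5 Proof of Lemma 3.5

We have $|h_q(x)|\le\exp\{(v+w)^\top x_S/\sqrt2\}$. The Gaussian moment generating function gives $\mathbb E|h_q(X)|^2\le\exp(5MN^{30})$.

For a real random variable with variance $\sigma^2$, the median of $\lceil8\log(1/\eta)\rceil$ block means has error at most $C\sigma\sqrt{\log(1/\eta)/n}$ with probability at least $1-\eta$ (Lugosi and Mendelson, 2019, Theorem 2). Take $\eta=\beta/(2|\mathcal Q|)$. Since $|\mathcal Q|\le p^s(3N^{32})^{2s}$, we have $\log(1/\eta)\le N\log(p/\beta)$. In particular, there are fewer blocks than observations. A union bound over probes and over real and imaginary parts proves (3.2). Finally, $\xi\le\exp(N^{31}-N^{32}/2)\le\gamma$. ∎

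## C.6 Proof of Lemma 3.6

Fix $i\le j$, and let $S=S_0\cup\{i,j\}$. By Lemma 3.1, a grid point within $\xi$ of $\theta_k$ on $S$ has objective value at most $\varepsilon+B\xi$. Hence the minimizer satisfies

$$|F_q(\theta^{ij})-F_q(\theta_k)|\le2\varepsilon+B\xi\le B^2\varepsilon$$

for every $q\in\mathcal V(q_0)$ with coordinate set $S$. A probe $q=(S,v_0,w)$ with $u_q(\theta_k)\le2$ has $\|w_{S_0}-w_0\|\le5$, so it belongs to $\mathcal V(q_0)$. Lemma 3.2 completes the proof. ∎

## C.7 Proof of Lemma 3.7

Write $q_0=(S_0,v_0,w_0)$, and define the increasing sets

$$\mathcal W_j=\{k\in\mathcal A:u_{q_0}(\theta_k)\le jN^{11}\},\qquad j=1,\dots,T+1.$$

If $\mathcal W_1$ were empty, then $q_0$ would miss every cluster in $\mathcal A$, and the test would give $|F_{q_0}(\widehat\theta)|\le2\tau+\gamma\le3/B$. This contradicts Lemma 3.1, because $u_{q_0}(\widehat\theta)\le2$. So $\mathcal W_1\ne\emptyset$.

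Apply Lemma 3.4 with the offsets $c_k=N^{-10}\Sigma_kv_0$. The smallest layer that meets $\mathcal W_j$ is a nonincreasing function of $j$ with values in $[T]$. It therefore takes the same value at $j$ and $j+1$ for some $j\le T$. Choose $y\in\mathcal W_j$ in this layer. Then $y$ is exposed in $\mathcal W_{j+1}$, say by $(S_1,v_1)$.

Let $v$ be the sum of $v_0$ and the rounding of $N^{10}v_1$. For arbitrary $i,i'\in[p]$, let $S=S_0\cup S_1\cup\{i,i'\}$, so that $|S|\le s$. We claim that

$$\big\|\big((\Sigma_k-\Sigma_y)v\big)_S\big\|\ge N^9-M\quad\text{for all }k\in\mathcal A\setminus\{y\}.\tag{C.8}$$

For $k\in\mathcal W_{j+1}$, this follows from exposure, using the rows in $S_1$. For $k\notin\mathcal W_{j+1}$, the rows in $S_0$ give $\|((\Sigma_k-\Sigma_y)v_0)_{S_0}\|\ge N^{11}$. Replacing $v_0$ by $v$ changes this norm by at most $2MN^{10}$, which proves (C.8).

Now let $q=(S,v,w)$ be any probe with $u_q(\theta_y)\le2$. It belongs to $\mathcal V(q_0)$, because $\|v-v_0\|\le2N^{10}$ and

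$$\|w_{S_0}-w_0\|\le2+2MN^{10}+TN^{11}\le N^{12}.$$

By (C.8), it misses every other cluster in $\mathcal A$. Since $\widehat\theta$ passes the test,

$$|F_q(\widehat\theta)-F_q(\theta_y)|\le2\tau+\gamma\le3\tau.$$

By Lemma 3.2, $\widehat\theta$ and $\theta_y$ agree on $S$ to within $3B\tau$. The cluster $y$ does not depend on $i,i'$, so this bound holds for every entry. ∎
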